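# A Shared Seed Coordinates Learned Subspaces: Near-Optimal Unbiased Aggregation for Heterogeneous Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Low-Rank Adaptation (LoRA) with heterogeneous rank budgets, each client trains a small subspace of a shared rank-$R$ adapter. Subspaces learned from local gradients are informative but hard to coordinate, because nearly equal gradients can have unrelated singular vectors. We show that a shared random seed overcomes this obstacle. Our main tool is an exact randomized decomposition of any matrix into rank-one terms that decay like its singular values and are Lipschitz in mean square, with an absolute constant and no spectral gap assumption. Using it, clients with budgets of at least three select subspaces from their own gradients and the seed, and the server simply averages. Given any bounds on the client spectra and dissimilarity, and sufficiently wide layers, the result has the smallest worst-case variance among unbiased linear combinations of projected gradients, up to constant factors in the variance and the budgets. This holds even against a coordinator that sees every gradient. For rank-$r$ gradients and a total budget above a constant multiple of $r$, the variance is bounded independently of $R$ and of the gradient magnitudes. We also derive a nonconvex convergence guarantee with exact gradients. The results concern one projected gradient or gradient difference per round, and the constants are not optimized.

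## 1 Introduction

LoRA adapts a pretrained model through two thin factors (Hu et al., 2022), which makes it well suited to federated learning. When capacities differ, client $i$ can afford only $k_i$ of the $R$ latent directions of the shared adapter. There are two established ways to choose them.

The first is to select coordinates (Fang et al., 2026; Zhang et al., 2026). A coordinate means the same thing to every client, so the work can be divided, with other clients supplying what one client omits. The aggregation error then depends only on how much the gradients differ (Szlendak et al., 2022). However, this approach pays for all $R$ coordinates, even when the gradients occupy few directions.

The second is to learn directions from the local gradient, as in FedCSO-LoRA (Anonymous, 2027). Dividing the work is now difficult. An instruction such as "train your third singular direction" has no common meaning, because an arbitrarily small perturbation can reorder or rotate singular vectors. FedCSO-LoRA identifies the conflict between informative and aligned subspaces. It gives up some local gradient energy to agree with the previous global update, and it filters weakly covered directions at the server. Its convergence bound grows with $R/k_i$ and, as its authors note, does not certify a gain from coordination.

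Two questions follow. How much accuracy can coordination provide? How much of it is lost when each client sees only its own gradient? We answer both for unbiased estimation of the global gradient. Our contributions are as follows.

- We construct an exact, rank-revealing decomposition into rank-one terms that is Lipschitz in mean square, uniformly over all matrices and dimensions (Theorem 4.1). It gives learned directions labels that clients can share.
- We determine the optimal worst-case variance for every spectral bound, dissimilarity level, and choice of weights and budgets, up to constants in the variance and the budgets (Theorem 5.1). A shared seed attains it when $k_i\ge3$. The lower bound allows complete knowledge of all gradients and assumes wide layers.
- For rank-$r$ gradients, budgets $k_i\le r/2$, and wide layers, we show that both ingredients are needed. An error proportional to the dissimilarity must grow with $R$ if clients contribute independently, or if an unbiased rule uses coordinates or ignores the gradients (Theorem 5.3).
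- We obtain a nonconvex guarantee for a variance-reduced method with exact gradients. For low-rank gradients and a sufficient total budget, it benefits from both low rank and client similarity (Theorem 5.4).

Table 1: Order of the variance for rank-$r$ gradients $G_i$ within distance $\zeta$ of a common matrix. There are $N$ equally weighted clients with budget $3\le k\le r/2$, and $K=Nk\ge960r$.

| Rule | Variance |
|---|---|
| Independent spectral sampling (Wang et al., 2018) | $(r/K)\max_i\lVert G_i\rVert^2$ |
| Permuted coordinates, for $K\ge R$ (Szlendak et al., 2022) | $(R/K)\,\zeta^2$ |
| This work | $(r/K)\,\zeta^2$ |
| Lower bound for all unbiased rules, wide layers | $(r/K)\,\zeta^2$ |

## 2 Related Work

**Heterogeneous Federated Adaptation.** FSLoRA and Fed-PLoRA train subsets of adapter components (Fang et al., 2026; Zhang et al., 2026). FedCSO-LoRA learns combinations of components, while FedLore gives all clients a shared gradient projection (Liu, 2026). We use the folded local model and lifted averaging of FedCSO-LoRA, with a different selection rule.

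**Low-rank Spaces and Stability.** ATOMO samples singular components to form an unbiased estimate (Wang et al., 2018), and Li et al. (2026) optimize low-rank random projectors. These constructions optimize a single estimate. Thomas (2026) documents the instability of leading gradient subspaces in language models. Our decomposition builds on symmetric orthogonalization (Löwdin, 1950) and on Procrustes alignment, which Charisopoulos et al. (2021) use for distributed eigenspace estimation under an eigengap. Grouping singular values by scale also appears in the quantum correlated sampling of Dinur et al. (2015), whose guarantee is of Hölder type. Our decomposition is exact and Lipschitz, and it needs no gap.

**Federated Coordination and Aggregation.** Permutation compressors (Szlendak et al., 2022) are the closest precedent for our cancellation property. Correlated quantizers and other collaborative compressors also benefit from client similarity (Suresh et al., 2022; Vardhan & Mazumdar, 2026). They operate in representations fixed before the gradients are seen, whereas each of our clients learns its own. Our coverage repair is a form of the difference estimator from survey sampling (Särndal et al., 1992). Our optimization method is the recursion of MARINA (Gorbunov et al., 2021) with the new aggregate.

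## 3 Problem Formulation

For a layer $W_0+BA$ of global rank $R$, stack the factors as $X=[B;A^\top]\in\mathbb R^{d\times R}$, where $d\ge R$ is the sum of the input and output dimensions. The objective is $J=\sum_{i=1}^Np_if_i$, with $p_i>0$ and $\sum_ip_i=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The symbols $C$, $c$, and $\lesssim$ refer to positive absolute constants.

Client $i$ holds a factor gradient $G_i\in\mathbb R^{d\times R}$ and an integer budget $k_i\ge1$. Put

$$g=\sum_ip_iG_i,\qquad K=\sum_ik_i,\qquad \kappa=\sum_i\frac{p_i^2}{k_i}.$$

A *rule* assigns to each tuple $(G_i)$ random matrices $M_i\in\mathbb R^{R\times R}$ and returns

$$\hat g=\sum_iG_iM_i,\qquad \operatorname{rank}M_i\le k_i. \tag{1}$$

This includes any choice of bases $Q_i\in\mathbb R^{R\times k_i}$, followed by any linear combination of the columns of the uploads $G_iQ_i$. A general rule may inspect all gradients. A rule is *local* if $M_i$ depends only on $G_i$ and a shared seed that is independent of the inputs. It is *unbiased* if $\mathbb E\hat g=g$.

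Let $s_1\ge\dots\ge s_R\ge0$ with $s\ne0$, and let $\zeta>0$. The class $\mathcal G(s,\zeta)$ contains the tuples for which some matrix $G_0$ satisfies

$$\sigma_a(G_i)\le s_a,\qquad\|G_i-G_0\|\le\zeta\qquad\text{for all }i,a. \tag{2}$$

Nobody is given $G_0$, and the singular vectors are unrestricted. Define the *clipped spectrum* $\bar s_a=\min\{s_a,\lambda\}$, where $\lambda\in(0,s_1]$ is chosen so that $\|\bar s\|=\min\{\zeta,\|s\|\}$. Our goal is an unbiased local rule with the least worst-case variance on $\mathcal G(s,\zeta)$.

## 4 Seed-Coordinated Subspaces

Each client first splits its gradient into labeled rank-one terms. The seed then assigns labels to clients, and the server averages the resulting updates.

### 4.1 Local Frame Selection

The seed contains a standard Gaussian matrix $\Omega\in\mathbb R^{R\times48R}$. Given $G$, put $H=(G^\top G)^{1/2}$, and put $\xi_a=\log_2\sigma_a(G)$ for each positive singular value.

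We separate the spectrum into overlapping bands. For $\ell\in\mathbb Z$, let

$$\psi_\ell(\sigma)=\cos\big(\tfrac\pi2(\log_2\sigma-\ell)\big)\quad\text{on }[2^{\ell-1},2^{\ell+1}],$$

and let $\psi_\ell=0$ elsewhere. Then $\sum_\ell\psi_\ell^2=1$ on $(0,\infty)$. Write $\Psi_\ell=\psi_\ell(H)$.

Next, each band receives an interval of labels. With $\varphi(x)=\frac14\max\{2-|x|,0\}$, define

$$\theta(y)=48\sum_{a:\sigma_a>0}\int_y^\infty\varphi(x-\xi_a)\,dx,\qquad I_\ell=\big(\theta(\ell+\tfrac12),\,\theta(\ell-\tfrac12)\big). \tag{3}$$

Thus $\theta(y)/48$ is a smoothed count of the singular values above $2^y$. The open intervals $I_\ell$ are disjoint and lie in $(0,48R)$. Label $j$ has weight $w_{\ell j}=\operatorname{dist}(j,\mathbb R\setminus I_\ell)$ in band $\ell$, so its weight vanishes before it passes to another band.

Finally, each band is aligned with its part of the seed. Let $\operatorname{pol}(Y)=((YY^\top)^\dagger)^{1/2}Y$, where $\dagger$ denotes the pseudoinverse, and set

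$$Z_\ell=\Psi_\ell\operatorname{pol}\big(\Psi_\ell\,\Omega\operatorname{diag}(w_\ell)\big),\qquad Z=\sum_\ell Z_\ell. \tag{4}$$

Denote the columns of $Z$ by $z_j(G)$. Put $T_j(G)=Gz_j(G)z_j(G)^\top$ and $a(j)=\lceil j/48\rceil$.

**Theorem 4.1 (Stable rank-one decomposition).** *For all fixed $G,\tilde G\in\mathbb R^{d\times R}$:*

1. *Almost surely, $ZZ^\top$ is the projector onto the row space of $G$, so $\sum_jT_j(G)=G$.*
2. *Almost surely, $\|T_j(G)\|\le12\,\sigma_{a(j)}(G)$ for every $j$.*
3. $\displaystyle\mathbb E\sum_j\|T_j(G)-T_j(\tilde G)\|^2\le C\|G-\tilde G\|^2.$

*Proof.* See Appendix A.1.

The terms of the singular value decomposition are also exact and ordered by size, but they are discontinuous at repeated singular values. A seed and a constant factor of redundancy remove this instability. Neither the dimension, the rank, nor the condition number enters the constant.

### 4.2 Subspace Coordination

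Assume $k_i\ge3$. Put $b_i=\lfloor k_i/3\rfloor$ and $b_0=\sum_{i=1}^Nb_i$. We use labels $1,\dots,R'$, with $R'$ specified below.

For an integer $b\ge1$ and positive weights $(u_j)$, the procedure $\operatorname{Sample}(b,u)$ returns $\alpha\in\mathbb R^{R'}$ as follows. It sets $\alpha_j=1$ for $j\le b/2$. If any labels remain, it draws $\lceil b/2\rceil$ of them independently with probabilities $\pi_j\propto u_j$, and sets

$$\alpha_j=\frac{\text{number of draws of }j}{\lceil b/2\rceil\,\pi_j}\qquad(j>b/2).$$

Every entry has mean one, and at most $b$ entries are nonzero.

The seed specifies vectors $\alpha_0,\dots,\alpha_N$, independent of each other and of $\Omega$, with $\alpha_i$ drawn at budget $b_i$. We consider two versions.

- The *tuned* rule takes $R'=48\,\#\{a:s_a>0\}$. It uses weights $s_{a(j)}$ for $\alpha_0$ and $\bar s_{a(j)}$ for $\alpha_1,\dots,\alpha_N$.
- The *untuned* rule takes $R'=48R$ and always uses weights $1/j$. It requires no knowledge of $s$ or $\zeta$.

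The vector $\alpha_0$ describes what one client with the pooled budget would send. The actual coverage differs from it by

$$e=\alpha_0-\sum_{i=1}^Np_i\alpha_i,$$

which has at most $2b_0$ nonzero entries. We give client $i$ exactly $2b_i$ *repair slots*. The seed maps the support of $e$ into these $2b_0$ slots by a uniformly random injection. If $o(j)$ is the owner of the slot that receives label $j$, the coefficients are

$$c_{ij}=p_i\alpha_{ij}+e_j\mathbf 1\{o(j)=i\},\qquad\text{so that}\quad\sum_ic_{ij}=\alpha_{0j}. \tag{5}$$

Repair terms with $e_j=0$ are omitted. In particular, every label $j\le b_0/2$ has total coefficient exactly one.

### 4.3 Local Training and Server Aggregation

Client $i$ forms

$$M_i=\sum_jc_{ij}\,z_j(G_i)z_j(G_i)^\top. \tag{6}$$

This matrix depends only on $G_i^\top G_i$ and the seed. It is symmetric and has rank at most $3b_i\le k_i$. Hence $M_i=p_iQ_iD_iQ_i^\top$, where $D_i$ is diagonal and $Q_i$ has at most $k_i$ orthonormal columns.

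As in FedCSO-LoRA, the client folds $B(I-Q_iQ_i^\top)A$ into the frozen weight and activates $XQ_i$. The active gradient is $G_iQ_i$, and the client takes one step along $-G_iQ_iD_i$. Lifting these steps by $Q_i^\top$ and averaging with weights $p_i$ gives a step along $-\hat g$. No server filter is needed. If the $G_i$ are minibatch gradients, the variance bounds below hold conditionally on the batches.

## 5 Theoretical Analysis

For a nonincreasing sequence $u\ge0$ and real $k,\gamma>0$, define

$$V_k(u)=\frac1k\Big(\sum_{a>k}u_a\Big)^2,\qquad\mathcal V(\gamma)=V_{\gamma K}(s)+\sum_ip_i^2\,V_{\gamma k_i}(\bar s). \tag{7}$$

**Theorem 5.1 (Optimal variance).**

1. *Suppose all $k_i\ge3$. The tuned rule is unbiased on $\mathcal G(s,\zeta)$ and satisfies there*
$$\mathbb E\|\hat g-g\|^2\le C\,\mathcal V(1/960).$$
*The untuned rule is unbiased on all inputs. It satisfies the same bound with an extra factor $\log(2R)$, simultaneously for all $s$ and $\zeta$.*
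2. *Suppose $d\ge NR$. Every rule that is unbiased on $\mathcal G(s,\zeta)$, local or not, has $\mathbb E\|\hat g-g\|^2\ge\frac14\mathcal V(1)$ on some tuple in this class.*

*Proof.* See Appendices A.2 and A.3.

The two terms of Eq. (7) describe what coordination achieves. The full spectrum is charged against the pooled budget $K$, as if the clients were one machine. Individual budgets are charged only for the clipped spectrum, whose norm is at most the dissimilarity. After a constant enlargement of the budgets, local selection is therefore within a constant of the best fully informed coordinator in the worst case.

**Corollary 5.2 (Low-rank gradients).** *Suppose all $k_i\ge3$ and $K\ge960r$. There is a local rule that is unbiased on inputs of rank at most $r$ and satisfies*

$$\mathbb E\|\hat g-g\|^2\le Cr\kappa\,\zeta^2 \tag{8}$$

*whenever they lie within distance $\zeta$ of a common matrix. The rule does not depend on $\zeta$. If $d\ge NR$ and all $k_i\le r/2$, the bound is optimal among unbiased rules with the same budgets, up to a constant.*

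*Proof.* See Appendix A.3.

In particular, identical gradients are recovered exactly, however large or ill-conditioned they are. The next result shows that the absence of $R$ from Eq. (8) requires both the seed and learned combinations of coordinates.

**Theorem 5.3 (Necessity of both ingredients).** *Let $d\ge NR$, $r<R$, and all $k_i\le r/2$. Suppose a rule has $\mathbb E\|\hat g-g\|^2\le\Lambda^2\zeta^2$ for every $\zeta>0$ and all inputs of rank at most $r$ within distance $\zeta$ of a common matrix.*

1. *If each $M_i$ depends only on $G_i$, independent private randomness, and a fixed reference, then $(1+\Lambda)^2\ge cR/K$. The rule may be biased.*
2. *If the rule is unbiased, and either the $M_i$ are diagonal or their joint law does not depend on the inputs, then $\Lambda^2\ge R\kappa/2$.*

*Proof.* See Appendix A.3.

For optimization, we assume exact gradients, full participation, and $k_i\ge3$. On a convex set containing the iterates, we assume:

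- **(A1)** $J$ is $L$-smooth and $J\ge J_*$.
- **(A2)** Every $\nabla f_i$ has rank at most $\rho$. The choice $\rho=R$ is always valid.
- **(A3)** For $X\ne X'$, the tuple $\big((\nabla f_i(X)-\nabla f_i(X'))/\|X-X'\|\big)_i$ belongs to $\mathcal G(s,\delta)$.

Let $E=\lceil\rho/\min_ik_i\rceil$ and iterate $X_{t+1}=X_t-\eta g_t$. When $E$ divides $t$, the clients spend $E$ rounds uploading all their singular components, which gives $g_t=\nabla J(X_t)$. Otherwise they spend one round applying the tuned rule, with a fresh seed, to $\nabla f_i(X_t)-\nabla f_i(X_{t-1})$. The server adds the result to $g_{t-1}$. Clients cache only the previous adapter, and the server keeps no per-client state.

**Theorem 5.4 (Nonconvex convergence).** *Under these assumptions, let $\nu^2$ be the tuned bound of Theorem 5.1 for $\mathcal G(s,\delta)$, and let $\Delta_J=J(X_0)-J_*$. With $\eta=1/(L+\nu\sqrt E)$, the first $T$ steps use at most $2T+E$ rounds and satisfy*

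$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(X_t)\|^2\le\frac{2\Delta_J(L+\nu\sqrt E)}T. \tag{9}$$

*In particular, suppose that (A1) holds, all client gradients have rank at most $r$, and each $\nabla f_i-\nabla J$ is $\delta$-Lipschitz. For equal weights and a common budget $3\le k\le r$ with $Nk\ge1920r$, the left side is at most $\varepsilon^2$ after*

$$O\Big(\frac rk+\frac{\Delta_J}{\varepsilon^2}\Big(L+\frac{\delta r}{k\sqrt N}\Big)\Big)\quad\text{rounds}. \tag{10}$$

*Proof.* See Appendix A.4.

The row spaces may vary across clients and iterations. With independent spectral sampling, the same analysis gives $(L+\delta)r/(k\sqrt N)$ in place of the last term in Eq. (10). With permuted coordinates and $Nk\ge R$, it gives $\delta\sqrt{rR}/(k\sqrt N)$. These are comparisons of upper bounds. Our optimality claims concern the variance.

## 6 Limitations

First, the constants are large. The results describe scaling and do not establish a practical gain at $R=64$, and we report no experiments. Second, selection and the update use the same gradient or gradient difference. We do not analyze several local steps or a cached basis, and the repair can make entries of $D_i$ negative. Third, the lower bounds concern estimates of the form (1) with $d\ge NR$. They do not cover arbitrary encodings of a gradient into bits.

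## 7 Conclusion

A shared seed gives learned directions stable labels, so they can be divided among clients in the same way as coordinates. For unbiased aggregation in wide layers, local selection followed by averaging then matches a fully informed coordinator in worst-case variance, up to constants in the variance and the budgets.

## Appendix A: Theoretical Results and Proofs

### A.1 Stable local frames

We use three known facts. Write $|Y|=(Y^\top Y)^{1/2}$.

- **(F1)** $\big\||Y|-|\tilde Y|\big\|\le\sqrt2\,\|Y-\tilde Y\|$ (Araki & Yamagami, 1981).
- **(F2)** $\sum_a(\sigma_a(Y)-\sigma_a(\tilde Y))^2\le\|Y-\tilde Y\|^2$ (Mirsky, 1960).
- **(F3)** Let $\Gamma$ be an $a\times b$ standard Gaussian matrix. For $u\ge0$, $\Pr(\|\Gamma\|_2\ge\sqrt a+\sqrt b+u)\le\exp(-u^2/2)$. If $a\ge2$, $b\ge a+4$, and $u\ge1$, then
$$\Pr\Big(\sigma_{\min}(\Gamma)^{-1}\ge\frac{3u\sqrt b}{b-a+1}\Big)\le u^{-(b-a+1)}$$
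(Halko et al., 2011, Section 10.1).

**Lemma A.1 (Alignment stability).** *Let $0\preceq\Psi,\tilde\Psi\preceq I$. Let $Y,\tilde Y$ have full row rank, and put $\sigma=\sigma_{\min}(Y)$. Then*

$$\big\|\Psi\operatorname{pol}(\Psi Y)-\tilde\Psi\operatorname{pol}(\tilde\Psi\tilde Y)\big\|\le\frac{\sqrt2\,\|Y\|_2}\sigma\|\Psi-\tilde\Psi\|+\frac2\sigma\|Y-\tilde Y\|.$$

*Proof.* We first change $\Psi$. Write $Y=SU_0$, where $S=(YY^\top)^{1/2}$ and $U_0U_0^\top=I$. Since $M^\top\operatorname{pol}(M)=|M|$ for every $M$,

$$\Psi\operatorname{pol}(\Psi Y)=\Psi\operatorname{pol}(\Psi S)U_0=S^{-1}|\Psi S|\,U_0.$$

By (F1), replacing $\Psi$ by $\tilde\Psi$ costs at most the first term.

We next change $Y$. Put $U=\operatorname{pol}(\tilde\Psi Y)$ and $\tilde U=\operatorname{pol}(\tilde\Psi\tilde Y)$. Both $UU^\top$ and $\tilde U\tilde U^\top$ equal the projector onto the range of $\tilde\Psi$. We have $\tilde\Psi Y=PU$, where operator monotonicity of the square root gives

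$$P=(\tilde\Psi YY^\top\tilde\Psi)^{1/2}\succeq\sigma\tilde\Psi\succeq\sigma\tilde\Psi^2.$$

Therefore

$$\langle\tilde\Psi Y,U-\tilde U\rangle=\tfrac12\operatorname{tr}\big((U-\tilde U)^\top P(U-\tilde U)\big)\ge\tfrac\sigma2\|\tilde\Psi(U-\tilde U)\|^2.$$

In the same way, $\langle\tilde\Psi\tilde Y,\tilde U-U\rangle\ge0$. Adding these inequalities gives

$$\tfrac\sigma2\|\tilde\Psi(U-\tilde U)\|^2\le\langle Y-\tilde Y,\tilde\Psi(U-\tilde U)\rangle.$$

Cauchy–Schwarz yields the second term. □

**Interval lengths.** Let $\mu(y)=\int_{y-1/2}^{y+1/2}\varphi$. Then

$$\mu(y)\ge\tfrac14\quad(|y|\le1),\qquad\varphi(y\pm\tfrac12)^2\le\mu(y)\quad(y\in\mathbb R). \tag{11}$$

The first bound holds because $\mu$ decreases in $|y|$ and $\mu(1)=1/4$. For the second, let $v\le1/2$ be the value of $\varphi$ at the endpoint in question. Since $\varphi$ is $\frac14$-Lipschitz, $\mu(y)\ge\int_0^{2v}(v-x/4)\,dx\ge v^2$.

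Let $m_\ell$ be the length of $I_\ell$, and let $n_\ell=\#\{a:|\xi_a-\ell|\le1\}$. Then

$$m_\ell=48\sum_a\mu(\ell-\xi_a)\ge12n_\ell,\qquad n_\ell\ge\operatorname{rank}\Psi_\ell. \tag{12}$$

If $n_\ell\ge1$, the closed middle half of $I_\ell$ contains at least $\lfloor m_\ell/2\rfloor\ge6n_\ell$ labels. Each has weight at least $m_\ell/4$.

**Parts 1 and 2 of Theorem 4.1.** By the preceding count, $\Psi_\ell\Omega\operatorname{diag}(w_\ell)$ almost surely has the same range as $\Psi_\ell$. Hence $Z_\ell Z_\ell^\top=\Psi_\ell^2$. The nonzero columns of $Z_\ell$ have labels in $I_\ell$, and these intervals are disjoint. Thus $ZZ^\top=\sum_\ell\Psi_\ell^2$ is the projector onto the range of $H$. This proves part 1 and shows that $\|z_j\|\le1$.

If $z_j\ne0$, then $j\in I_\ell$ for some $\ell$, and $z_j$ lies in the range of $\Psi_\ell$. So $\|T_j\|\le\|Gz_j\|\le2^{\ell+1}$. Moreover,

$$j<\theta(\ell-\tfrac12)\le48\,\#\{a:\xi_a>\ell-\tfrac52\},$$

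which gives $\sigma_{a(j)}>2^{\ell-5/2}$. Part 2 follows from $2^{7/2}<12$.

**Part 3: localization.** Fix $G$, of rank $r$, and let $\epsilon=\|G-\tilde G\|$ tend to zero. Tildes denote objects built from $\tilde G$. We will prove

$$\mathbb E\sum_j\|T_j-\tilde T_j\|^2\le C\epsilon^2+o(\epsilon^2), \tag{13}$$

where only the remainder depends on $G$. This suffices. It says that $G\mapsto(T_j(G))_j$, as a map into $L^2$, has pointwise Lipschitz constant at most $\sqrt C$ everywhere. Such a map is $\sqrt C$-Lipschitz along every segment.

The set $\mathcal L=\{\ell:n_\ell\ge1\}$ is finite. Put $\beta_\ell=\max_\pm|\theta(\ell\pm\frac12)-\tilde\theta(\ell\pm\frac12)|$. By (F2), the first $r$ singular values of $\tilde G$ converge to those of $G$, and the others are at most $\epsilon$. The following therefore hold for sufficiently small $\epsilon$.

- For $\ell\in\mathcal L$, we have $\operatorname{rank}\tilde\Psi_\ell\le n_\ell$ and $\beta_\ell\le1$. Only indices $a\le r$ contribute to $\tilde\theta(\ell\pm\frac12)$.
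- For $\ell\notin\mathcal L$, we have $\Psi_\ell=0$ and $\psi_\ell(\tilde\sigma_a)=0$ for all $a\le r$.

**One band.** Fix $\ell\in\mathcal L$. The sum of the ranges of $\Psi_\ell$ and $\tilde\Psi_\ell$ is a deterministic subspace of dimension at most $2n_\ell$. If it is zero, then $Z_\ell=\tilde Z_\ell=0$. Otherwise, work in an orthonormal basis of this subspace, where the projection of $\Omega$ is a standard Gaussian matrix $\Gamma$.

Put $Y=\Gamma\operatorname{diag}(w_\ell)$ and $\tilde Y=\Gamma\operatorname{diag}(\tilde w_\ell)$. Let $\Gamma_1$ contain the columns labeled by the middle half of $I_\ell$, and let $\Gamma_2$ contain those labeled by $I_\ell\cup\tilde I_\ell$. Since $|w_{\ell j}-\tilde w_{\ell j}|\le\beta_\ell<m_\ell/4$, both $Y$ and $\tilde Y$ have full row rank almost surely. Also,

$$\sigma_{\min}(Y)\ge\tfrac{m_\ell}4\sigma_{\min}(\Gamma_1),\qquad\|Y\|_2\le\tfrac{m_\ell}2\|\Gamma_2\|_2,\qquad\|Y-\tilde Y\|\le\beta_\ell\sqrt{m_\ell}\,\|\Gamma_2\|_2.$$

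Both dimensions of $\Gamma_2$ are at most $2m_\ell$, so (F3) gives $\mathbb E\|\Gamma_2\|_2^4\lesssim m_\ell^2$. The matrix $\Gamma_1$ has $b\ge\lfloor m_\ell/2\rfloor\ge6n_\ell$ columns. Add Gaussian rows until it has $2n_\ell$ rows, which can only decrease its least singular value. Since $b-2n_\ell+1\ge\max\{5,2b/3\}$, (F3) gives $\mathbb E\,\sigma_{\min}(\Gamma_1)^{-4}\lesssim m_\ell^{-2}$.

By Cauchy–Schwarz, $\mathbb E\big[\|\Gamma_2\|_2^2/\sigma_{\min}(\Gamma_1)^2\big]\lesssim1$. Lemma A.1 now gives

$$\mathbb E\|Z_\ell-\tilde Z_\ell\|^2\lesssim\|\Psi_\ell-\tilde\Psi_\ell\|^2+\beta_\ell^2/m_\ell. \tag{14}$$

**Summing over bands.** Let $(v_a)$ and $(\tilde v_b)$ be orthonormal eigenbases of $H$ and $\tilde H$. For any function $f$,

$$\|f(H)-f(\tilde H)\|^2=\sum_{a,b}(f(\sigma_a)-f(\tilde\sigma_b))^2\langle v_a,\tilde v_b\rangle^2. \tag{15}$$

The curve $\sigma\mapsto(2^\ell\psi_\ell(\sigma))_\ell$ is continuous on $[0,\infty)$ in the Euclidean norm. Between consecutive powers of two it has two nonzero coordinates, each with derivative at most $\pi/\ln2$ in absolute value. It is therefore Lipschitz with an absolute constant. Eq. (15) and (F1) give

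$$\sum_\ell4^\ell\|\Psi_\ell-\tilde\Psi_\ell\|^2\lesssim\|H-\tilde H\|^2\le2\epsilon^2.$$

For the interval endpoints, Taylor expansion of Eq. (3) gives, for $\ell\in\mathcal L$,

$$\tilde\theta(\ell\pm\tfrac12)-\theta(\ell\pm\tfrac12)=48\sum_{a\le r}\varphi(\ell-\xi_a\pm\tfrac12)(\tilde\xi_a-\xi_a)+o(\epsilon).$$

Apply Cauchy–Schwarz, the second bound in Eq. (11), and Eq. (12). This yields

$$\beta_\ell^2\lesssim m_\ell\sum_{a:|\xi_a-\ell|<5/2}(\tilde\xi_a-\xi_a)^2+o(\epsilon^2).$$

For small $\epsilon$, each term satisfies $4^\ell(\tilde\xi_a-\xi_a)^2\lesssim(\tilde\sigma_a-\sigma_a)^2$. Each index $a$ occurs for at most five values of $\ell$. Combining (F2) with Eq. (14), we obtain

$$\sum_{\ell\in\mathcal L}4^\ell\,\mathbb E\|Z_\ell-\tilde Z_\ell\|^2\lesssim\epsilon^2+o(\epsilon^2). \tag{16}$$

**From frames to rank-one terms.** Let $z_{\ell j}$ be column $j$ of $Z_\ell$, and put

$$S_\ell=\sum_j\|Gz_{\ell j}z_{\ell j}^\top-\tilde G\tilde z_{\ell j}\tilde z_{\ell j}^\top\|^2.$$

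Each label belongs to at most one band of $G$ and one band of $\tilde G$. Hence $\sum_j\|T_j-\tilde T_j\|^2\le2\sum_\ell S_\ell$.

For $\ell\notin\mathcal L$, we have $S_\ell\le\|\tilde G\tilde Z_\ell\|^2=\|\tilde G\tilde\Psi_\ell\|^2$. These terms sum to at most $\sum_{a>r}\tilde\sigma_a^2\le\epsilon^2$.

For $\ell\in\mathcal L$, the identity

$$Gzz^\top-\tilde G\tilde z\tilde z^\top=Gz(z-\tilde z)^\top+G(z-\tilde z)\tilde z^\top+(G-\tilde G)\tilde z\tilde z^\top$$

gives

$$S_\ell\le3\Big(4^{\ell+1}\|Z_\ell-\tilde Z_\ell\|^2+\|H(Z_\ell-\tilde Z_\ell)\|^2+\|(G-\tilde G)\tilde\Psi_\ell\|^2\Big).$$

The terms $\|(G-\tilde G)\tilde\Psi_\ell\|^2$ sum to at most $\epsilon^2$. For the middle term, let $P_\ell$ be the spectral projector of $H$ onto $(2^{\ell+2},\infty)$. Since $P_\ell Z_\ell=0$,

$$\|H(Z_\ell-\tilde Z_\ell)\|^2\le4^{\ell+2}\|Z_\ell-\tilde Z_\ell\|^2+\|HP_\ell\tilde\Psi_\ell\|^2.$$

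If $\sigma_a>2^{\ell+2}$ and $\psi_\ell(\tilde\sigma_b)\ne0$, then $\sigma_a\le2(\sigma_a-\tilde\sigma_b)$. Consequently,

$$\sum_\ell\|HP_\ell\tilde\Psi_\ell\|^2\le4\sum_{a,b}(\sigma_a-\tilde\sigma_b)^2\langle v_a,\tilde v_b\rangle^2\sum_\ell\psi_\ell(\tilde\sigma_b)^2\le8\epsilon^2.$$

Eq. (16) bounds all remaining terms. This proves Eq. (13) and Theorem 4.1. □

### A.2 Variance of the coordinated aggregate

We prove part 1 of Theorem 5.1. Put

$$T_{ij}=T_j(G_i),\qquad\bar T_j=\sum_{i=1}^N\frac{b_i}{b_0}T_{ij},\qquad U_{ij}=T_{ij}-\bar T_j,\qquad h_j=\sum_{i=1}^N\frac{b_i}{b_0}\|U_{ij}\|^2.$$

By Theorem 4.1, labels with $s_{a(j)}=0$ contribute nothing, and we omit them.

**Error decomposition.** Eq. (5) and $\sum_jT_{ij}=G_i$ give

$$\hat g-g=\sum_j(\alpha_{0j}-1)\bar T_j+\sum_{i=1}^Np_i\sum_j(\alpha_{ij}-1)U_{ij}+\sum_je_jU_{o(j),j}. \tag{17}$$

Condition on $\Omega$. The first $N+1$ sums over $j$ are independent and centered. The last sum is centered given $\alpha_0,\dots,\alpha_N$, because $o(j)=i$ with probability $b_i/b_0$. Thus $\mathbb E\hat g=g$, and the variances in Eq. (17) add. Every tuple belongs to some class $\mathcal G(s,\zeta)$, so the untuned rule is unbiased on all inputs.

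For $0\le i\le N$, let $v_{ij}=1/(\lceil b_i/2\rceil\pi_{ij})$ if $j>b_i/2$, and let $v_{ij}=0$ otherwise. Independence of the draws gives, for any fixed vectors $x_j$,

$$\mathbb E\Big\|\sum_j(\alpha_{ij}-1)x_j\Big\|^2\le\sum_jv_{ij}\|x_j\|^2.$$

In particular, $\mathbb Ee_j^2\le v_{0j}+\sum_ip_i^2v_{ij}$.

Now condition also on $e$. Distinct labels receive a uniformly random pair of distinct slots, and for each label the vectors $U_{ij}$ sum to zero over the slots. Hence, for $j\ne j'$,

$$\mathbb E\langle U_{o(j),j},U_{o(j'),j'}\rangle=-\frac1{2b_0-1}\sum_i\frac{b_i}{b_0}\langle U_{ij},U_{ij'}\rangle.$$

It follows that

$$\mathbb E\Big\|\sum_je_jU_{o(j),j}\Big\|^2=\frac{2b_0}{2b_0-1}\sum_je_j^2h_j-\frac1{2b_0-1}\sum_i\frac{b_i}{b_0}\Big\|\sum_je_jU_{ij}\Big\|^2\le2\sum_je_j^2h_j.$$

Remove the conditioning and put $\chi_{ij}=\mathbb E(\|U_{ij}\|^2+2h_j)$. Part 2 of Theorem 4.1 gives $\|\bar T_j\|^2+2h_j\lesssim s_{a(j)}^2$, so

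$$\mathbb E\|\hat g-g\|^2\lesssim\sum_jv_{0j}s_{a(j)}^2+\sum_{i=1}^Np_i^2\sum_jv_{ij}\chi_{ij}. \tag{18}$$

Any two inputs are within distance $2\zeta$. Parts 2 and 3 of Theorem 4.1, together with Jensen's inequality, give

$$\chi_{ij}\lesssim s_{a(j)}^2,\qquad\sum_j\chi_{ij}\lesssim\zeta^2. \tag{19}$$

**Sampling weights.** Fix $0\le i\le N$. Write $(k,u)=(K,s)$ if $i=0$, and $(k,u)=(k_i,\bar s)$ otherwise. Put $q=\lfloor k/960\rfloor$ and $\tau=\sum_{a>q}u_a$, so that $\tau^2/k\le V_{k/960}(u)$.

Since $b_i\ge k/5$, every $j>b_i/2$ has $a(j)>k/480\ge2q$. Therefore $\sum_{j>b_i/2}u_{a(j)}\le48\tau$, and the tuned rule satisfies

$$v_{ij}\lesssim\frac\tau{k\,u_{a(j)}}. \tag{20}$$

The untuned rule has $v_{ij}\lesssim a(j)\log(2R)/k$. For $a>2q$, monotonicity gives $au_a\le2(a-q)u_a\le2\tau$. Thus this rule satisfies Eq. (20) with an extra factor $\log(2R)$. It remains to show that Eq. (20) bounds each sum over $j$ in Eq. (18) by $C\tau^2/k$.

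For $i=0$ this follows by substitution. For $i\ge1$, we need

$$\sum_{j>b_i/2}\chi_{ij}/\bar s_{a(j)}\lesssim\tau.$$

By Eq. (19), labels with $s_{a(j)}\le\lambda$ contribute at most $C\tau$, and labels with $s_{a(j)}>\lambda$ contribute at most $C\zeta^2/\lambda$. If a label of the second kind exists, then $\|\bar s\|=\zeta$ and $\bar s_a=\lambda$ for all $a\le2q$. In that case

$$\zeta^2/\lambda\le\sum_a\bar s_a=q\lambda+\tau\le2\tau.$$

This completes the proof. □

### A.3 Lower bounds

A square matrix of rank at most $k$ satisfies $\|Y\|^2\ge(\operatorname{tr}Y)^2/k$. Hence, if $Y$ is random and always has rank at most $k$,

$$\mathbb E\|Y-\mathbb EY\|^2\ge(\operatorname{tr}\mathbb EY)^2/k-\|\mathbb EY\|^2. \tag{21}$$

**Part 2 of Theorem 5.1.** Suppose $\operatorname{rank}Y\le k$ and $\mathbb EY=\operatorname{diag}(u)$, with $u\ge0$ nonincreasing. By the Eckart–Young theorem, the variance of $Y$ is at least $\sum_{a>k}u_a^2$. Eq. (21), applied to the principal submatrix on the indices $a>k$, shows that it is also at least $V_k(u)-\sum_{a>k}u_a^2$. Adding the two bounds shows that it is at least $V_k(u)/2$.

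First give every client $\operatorname{diag}(s)$, padded with zero rows. Then $\hat g$ has rank at most $K$, so its variance is at least $V_K(s)/2$.

Next let $G_i$ contain $\operatorname{diag}(\bar s)$ in the $i$th block of $R$ rows and zeros elsewhere. This tuple satisfies Eq. (2) with $G_0=0$. The $i$th block of $\hat g$ has rank at most $k_i$ and mean $p_i\operatorname{diag}(\bar s)$. The variance is therefore at least $\frac12\sum_ip_i^2V_{k_i}(\bar s)$.

One of these two tuples has variance at least $\mathcal V(1)/4$. □

**Corollary 5.2.** Let $s$ have $r$ equal positive entries followed by zeros. The tuned probabilities are then uniform, so the rule depends on neither $s_1$ nor $\zeta$. We may thus take $s_1$ arbitrarily large, which gives $\bar s_a=\zeta/\sqrt r$ for $a\le r$. Now $V_{K/960}(s)=0$ and $V_{k_i/960}(\bar s)\le960r\zeta^2/k_i$. If $k_i\le r/2$, then also $V_{k_i}(\bar s)\ge r\zeta^2/(4k_i)$. Both claims follow from Theorem 5.1. □

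**Part 1 of Theorem 5.3.** The argument uses concentration to force approximate symmetry, in the spirit of Gromov & Milman (1983).

Let $\Phi_i(G)=GM_i$ be the contribution of client $i$ on input $G$. Identical inputs must give zero error, so $\sum_i\Phi_i(G)=G$ almost surely. Independent summands with a constant sum are themselves constant. Each $\Phi_i$ is thus a deterministic map on matrices of rank at most $r$, and $\Phi_i(0)=0$.

Let $G,G_1,\dots,G_N$ have rank at most $r$, with $\|G_i-G\|\le\zeta$. Give $G_i$ to the clients in a set $S$ and give $G$ to the others. The hypothesis implies

$$\Big\|\sum_{i\in S}\big(\Phi_i(G_i)-\Phi_i(G)\big)\Big\|\le(1+\Lambda)\zeta.$$

Every signed sum of these differences therefore has norm at most $\Lambda_1\zeta$, where $\Lambda_1=2(1+\Lambda)$. Averaging over independent signs gives

$$\sum_i\|\Phi_i(G_i)-\Phi_i(G)\|^2\le\Lambda_1^2\zeta^2. \tag{22}$$

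Let $O$ be Haar distributed on $SO(R)$, equipped with the Frobenius metric, and let $V$ contain its first $r$ columns. Suppressing padding by zero rows, put

$$F_i=\Phi_i(VV^\top),\qquad N_i=V^\top F_iV.$$

Eq. (22) with $G=0$ gives $\sum_i\|F_i\|^2\le\Lambda_1^2r$. The map $O\mapsto VV^\top$ is $2$-Lipschitz, so the $F_i$ are Lipschitz and differentiable almost everywhere. Applying Eq. (22) with a separate tangent direction for each client gives $\sum_i\|dF_i\|_2^2\le4\Lambda_1^2$ almost everywhere.

The differential of $N_i$ is the sum of the three maps

$$\dot O\mapsto\dot V^\top F_iV,\qquad\dot O\mapsto V^\top F_i\dot V,\qquad\dot O\mapsto V^\top dF_i[\dot O]V.$$

Each of the first two has squared Hilbert–Schmidt norm at most $r\|F_i\|^2$. The third has rank at most $r^2$, so its squared Hilbert–Schmidt norm is at most $r^2\|dF_i\|_2^2$. Hence $\sum_i\|dN_i\|_{\mathrm{HS}}^2\le18\Lambda_1^2r^2$.

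Here $R>r\ge2$. The Poincaré inequality on $SO(R)$ states that $\operatorname{Var}f\le\frac4{R-2}\mathbb E\|\nabla f\|^2$ for Lipschitz $f$. It follows from the logarithmic Sobolev inequality in Meckes (2019, Chapter 5). Applying it entrywise gives

$$\sum_i\mathbb E\|N_i-\mathbb EN_i\|^2\le\frac{72\Lambda_1^2r^2}{R-2}. \tag{23}$$

Since $r<R$, the matrices $V$ and $VU$ have the same law for every orthogonal $U\in\mathbb R^{r\times r}$. This substitution replaces $N_i$ by $U^\top N_iU$, so $\mathbb EN_i=\mu_iI_r$ for some scalar $\mu_i$. Moreover, $\sum_iN_i=I_r$ gives $\sum_i\mu_i=1$. By Eq. (21), $k_i\le r/2$, and Cauchy–Schwarz, the left side of Eq. (23) is at least

$$\sum_i\mu_i^2\Big(\frac{r^2}{k_i}-r\Big)\ge\frac{r^2}2\sum_i\frac{\mu_i^2}{k_i}\ge\frac{r^2}{2K}.$$

Thus $\Lambda_1^2\ge(R-2)/(144K)$. □

**Part 2 of Theorem 5.3.** For a unit vector $v$, let $G_i$ have $\zeta v^\top$ in row $i$ and zeros elsewhere. These rank-one inputs are within distance $\zeta$ of zero. Unbiasedness gives $v^\top\mathbb EM_i=p_iv^\top$, and the variance is $\zeta^2\sum_i\mathbb E\|v^\top(M_i-p_iI)\|^2$.

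If the $M_i$ are diagonal, take $v=(1,\dots,1)^\top/\sqrt R$. If their law is fixed, average over the standard basis vectors $v$. In both cases $\mathbb EM_i=p_iI$, and Eq. (21) gives

$$\Lambda^2\ge\frac1R\sum_i\mathbb E\|M_i-p_iI\|^2\ge\sum_ip_i^2\Big(\frac R{k_i}-1\Big)\ge\frac{R\kappa}2.\qquad\square$$

### A.4 Nonconvex convergence

Given the variance bound, the argument is the standard one for MARINA. Multiplying $s$ and $\zeta$ by the same positive number leaves the tuned rule unchanged and scales $\mathcal V$ quadratically. By (A3) and Theorem 5.1, each estimated gradient difference is therefore conditionally unbiased, with variance at most $\nu^2\|X_t-X_{t-1}\|^2$.

The error $g_t-\nabla J(X_t)$ is a sum of martingale differences and is reset every $E$ steps. Hence

$$\sum_{t<T}\mathbb E\|g_t-\nabla J(X_t)\|^2\le E\nu^2\sum_{t<T}\mathbb E\|X_{t+1}-X_t\|^2. \tag{24}$$

Smoothness gives

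$$J(X_{t+1})\le J(X_t)-\frac\eta2\|\nabla J(X_t)\|^2-\frac{1/\eta-L}2\|X_{t+1}-X_t\|^2+\frac\eta2\|g_t-\nabla J(X_t)\|^2.$$

Sum over $t<T$ and take expectations. Since $\eta E\nu^2\le\nu\sqrt E=1/\eta-L$, Eq. (24) shows that the last two terms have a nonpositive total. This proves Eq. (9). The number of rounds is at most $T+E\lceil T/E\rceil\le2T+E$.

In the special case, gradient differences have rank at most $2r$. Assumption (A3) holds with $s_a=L+\delta$ for $a\le\min\{2r,R\}$ and $s_a=0$ otherwise, taking the normalized difference of $\nabla J$ as $G_0$. Since $Nk\ge1920r$, Eq. (7) gives $\nu^2\lesssim r\delta^2/(Nk)$. Also $E\le2r/k$, so $\nu\sqrt E\lesssim\delta r/(k\sqrt N)$. This proves Eq. (10). □
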